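\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\title{The Sampling Rate of Compressive Phase Retrieval via Lifting\\ for Every Gaussian Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-sparse vector can be estimated from squared magnitudes of linear measurements by minimizing the trace plus the entrywise $\ell_1$-norm of a lifted matrix. For white measurements this semidefinite program needs about $k^2$ samples, and lifting has therefore been regarded as unable to reach the rate of compressive sensing. We show that the quadratic rate comes from the measurements. For Gaussian measurement vectors with an arbitrary covariance, we give a sufficient and a necessary condition for exact recovery. They agree up to constants, logarithms and a strict feasibility margin. The required number of samples is that of compressive sensing plus two terms governed by a Kolmogorov width of the covariance. For eigenvalues decaying as $j^{-\alpha}$ and random eigenvectors, we find the exact sampling exponent for every $\alpha$. When $\alpha>2$, the unmodified program succeeds with $O(k\log n)$ samples, although the measurement vectors are linearly independent. For suitable covariances of low rank, it recovers all sparse signals stably from $O(k\log(n/k))$ samples.
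\end{abstract}

\section{Introduction}
Compressive sensing (CS) recovers a vector $x\in\C^n$ with $k$ nonzero entries from linear measurements $y=Ax$. If $A$ is random and has on the order of $k\log(n/k)$ rows, $\ell_1$-minimization is enough \cite{FR}. In compressive phase retrieval, only
\begin{equation}
b_i=|a_i^Hx|^2,\qquad i=1,\dots,N,
\end{equation}
is observed, where $a_i^H$ is the $i$th row of $A$. Ohlsson, Yang, Dong and Sastry \cite{OYDS} proposed to estimate $xx^H$ by solving
\begin{equation}\label{eq:cprl}
\begin{array}{rl}
\min_X & f(X)=\Tr(X)+\lambda\|X\|_1\\
\text{subj. to} & a_i^HXa_i=b_i,\quad i=1,\dots,N,\qquad X\succeq0,
\end{array}
\end{equation}
where $\|X\|_1$ is the sum of the moduli of the entries. They named the program compressive phase retrieval via lifting (CPRL).

Their simulations suggested that CPRL needs only moderately more samples than CS. Their exact recovery theorems, however, assume that the solution has rank one, and they found their coherence condition to be conservative. Later analyses gave a disappointing rate of about $k^2$. Those analyses concern measurement vectors with independent entries. Correlated entries are common: they arise from band-limited illumination, and from the overcomplete dictionary in the audio experiment of \cite{OYDS}. We therefore ask: \emph{How many measurements from a given ensemble does CPRL need, and when is that no more than CS needs?}

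Our main result answers this for Gaussian vectors with an arbitrary covariance $\Sigma$. With $x$ scaled so that $x^H\Sigma x=1$, the boundary between success and failure is
\begin{equation}\label{eq:law}
N\;\approx\; w^2+\tau(N)^2\,\|x\|_1^4+\tau(N)\,\|x\|_1\,M .
\end{equation}
Here $w^2$ is the usual CS rate, and $M$ is a second width of the same descent cone. The quantity $\tau(d)$ is the largest variance left in a coordinate of $a_i$ once the best $d$ linear features of $a_i$ are known. Theorems~\ref{thm:rec} and~\ref{thm:fail} give the two directions of \eqref{eq:law} precisely.

For white measurements and $N\ll n$ we have $\tau(N)\approx1$, and the middle term is the familiar $k^2$. If the eigenvalues of $\Sigma$ decay as $j^{-\alpha}$ and its eigenvectors are random, the threshold for a signal with entries of equal modulus is $k^{\gamma(\alpha)+o(1)}$, where
\begin{equation}\label{eq:gamma}
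\gamma(\alpha)=
\begin{cases}
2, & 0\le\alpha\le1,\\
2/(2\alpha-1), & 1\le\alpha\le(1+\sqrt{17})/4,\\
(\alpha+2)/(2\alpha), & (1+\sqrt{17})/4\le\alpha\le2,\\
1, & \alpha\ge2
\end{cases}
\end{equation}
(Corollary~\ref{cor:power}). In all of these cases the $a_i$ are linearly independent at the threshold. Every assignment of phases to the data is thus consistent with some signal, and the phases cannot be determined first without using sparsity.

\subsection{Background}
A lifted formulation of sparse phase retrieval also appears in \cite{SESS}. For real white Gaussian measurements, Li and Voroninski \cite{LV} proved that $O(k^2\log n)$ samples suffice for \eqref{eq:cprl} and that this is sharp up to logarithms. Chen, Chi and Goldsmith \cite{CCG} treated noise and independent subgaussian entries. Similar lower bounds hold for other combinations of the two norms \cite{OJFEH,KSJ}. The atomic norm of \cite{MRD} attains the CS rate, but no efficient way to compute it is known.

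Efficient methods with nearly linear rates use designed measurements and a decoder built for them. The closest to our work are those of Iwen, Viswanathan and Wang \cite{IVW} and of Bahmani and Romberg \cite{BR}. Their measurement vectors lie exactly in a known subspace of small dimension, and they run phase retrieval and CS one after the other. Interferometric designs follow the same pattern \cite{BM,YPB}. In phaseless super-resolution with masks \cite{JSFEH,CTXH}, both steps take place inside one lifted program. Section~\ref{sec:stable} uses that mechanism. We know of no earlier two-sided analysis of CPRL for a general covariance, and of no subquadratic guarantee for it with linearly independent measurement vectors.

Several tools are borrowed. Gaussian widths of descent cones describe linear inverse problems \cite{CRPW,ALMT}. Dual multipliers that are bounded functions of $b_i$ were used for PhaseLift by Cand\`es and Li \cite{CL}. Splitting a covariance into a head of low rank and a tail is standard in the study of benign overfitting \cite{BLLT,KZSS}. The one-sided constraints in Section~\ref{sec:linear} are those of PhaseMax \cite{GS}.

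\section{CPRL With Correlated Measurements}\label{sec:model}
Let $a_1,\dots,a_N$ be independent copies of a circular complex Gaussian vector $a$ with $\E aa^H=\Sigma$. The matrix $\Sigma$ may be singular. We write $\|h\|_\Sigma=(h^H\Sigma h)^{1/2}$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_\infty$ is the largest modulus of an entry. The letters $c,C$ denote positive absolute constants that may change from line to line.

\begin{df}[Kolmogorov Width]
For $d\ge0$, let
\[
\tau(d)=\min_{\dim V\le d}\ \max_{1\le j\le n}\ \dist(\Sigma^{1/2}e_j,V)^2 ,
\]
where $V$ ranges over subspaces of $\C^n$.
\end{df}

Let $x$ be a fixed signal with support $S$, where $|S|=k\ge2$ and $\Sigma_{SS}\succ0$. Since \eqref{eq:cprl} is homogeneous, we assume $\|x\|_\Sigma=1$. Let $\C^S$ be the space of vectors supported on $S$. For a margin $0\le\epsilon<1$, put
\[
s=\sign(x)+\frac{x}{\lambda\|x\|_1}\in\C^S,\qquad
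D_\epsilon(h)=-\re s^Hh-(1-\epsilon)\|h_{S^c}\|_1 .
\]
The function $D_\epsilon$ is concave and positively homogeneous. It measures descent along rank-one matrices: as $t\downarrow0$,
\begin{equation}\label{eq:deriv}
f\big((x+th)(x+th)^H\big)=f(xx^H)-2t\lambda\|x\|_1D_0(h)+O(t^2).
\end{equation}

\begin{df}[Descent Widths]
For $K\subset\C^n$, let $W(K)=\E\sup_{h\in K}\re a^Hh$, with $W(\emptyset)=0$. Define
\begin{gather*}
K_\epsilon(t)=\{h:\|h\|_\Sigma\le1,\ D_\epsilon(h)\ge t\},\\
w_\epsilon=W(K_\epsilon(0)),\qquad M_\epsilon=\sup_{t>0}\,t\,W(K_\epsilon(t)).
\end{gather*}
\end{df}

Neither width involves lifting. Up to constants, $w_0^2$ is the number of measurements needed to recover $x$ by minimizing $\|z\|_2^2+\lambda\|z\|_1^2$ when the phases are known.

\begin{ex}[The Two Extreme Cases]
Let $\Sigma=I$, $\lambda\ge1$, and let the nonzero entries of $x$ have equal modulus. Then $\tau(d)=1-d/n$ for integers $d\le n$, $\|x\|_1^2=k$, $w_{1/2}^2\le Ck\log n$ and $M_{1/2}\le Ck\sqrt{\log n}$. Hence \eqref{eq:law} gives the known rate $\min(k^2,n)$ up to logarithms. If instead the rank of $\Sigma$ is a small fraction of $N$, the width $\tau$ vanishes and only the CS term remains.
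\end{ex}

\section{Stable Solutions for Noisy Data}\label{sec:stable}
We first treat measurements of low rank, for which a short argument gives uniform and stable recovery. The signal is not normalized in this section. Suppose that $b$ is corrupted by noise of $\ell_2$-norm at most $\zeta$. Approximate CPRL \cite{OYDS} is the program
\begin{equation}\label{eq:noisy}
\min_{X\succeq0}f(X)\quad\text{subj. to}\quad\sum_{i}(a_i^HXa_i-b_i)^2\le\zeta^2 .
\end{equation}

\begin{df}[Restricted Eigenvalue Property]
A matrix $\Psi\in\C^{d\times n}$ is $k$-RE if $\|\Psi h\|_2\ge\frac12\|h\|_2$ whenever $\|h\|_1\le5\sqrt k\|h\|_2$.
\end{df}

This follows from a small restricted isometry constant of order $Ck$. After normalization, it holds with high probability for Gaussian matrices and random orthogonal projections when $d\ge Ck\log(en/k)$, and for random Fourier rows when $d\ge Ck\log^4n$ \cite{FR}.

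\begin{thm}[Stability Through a Compressed Matrix]\label{thm:transfer}
Let $\Psi$ be $k$-RE, let $\lambda\ge1$, and let $x$ be $k$-sparse. Suppose that $X\succeq0$, $f(X)\le f(xx^H)$ and $\|\Psi(X-xx^H)\Psi^H\|\le\delta$. Then $\|X-xx^H\|\le C\delta$.
\end{thm}
\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
It suffices to treat $\delta>0$. Consider any $z$ with $zz^H\preceq X$. Taking $v=\sign(z)$ gives $\|X\|_1\ge v^HXv\ge\|z\|_1^2$. Hence
\[
\|z\|_2^2+\lambda\|z\|_1^2\le f(X)\le\|x\|_2^2+\lambda\|x\|_1^2 .
\]
Factoring the differences of squares gives $\|z\|_1\le\|x\|_1+\|z-x\|_2$. Since $x$ is $k$-sparse, $\|z-x\|_1\le3\sqrt k\|z-x\|_2$, and so
\begin{equation}\label{eq:sub}
\|z-x\|_2\le2\|\Psi(z-x)\|_2\qquad\text{whenever }zz^H\preceq X .
\end{equation}
Put $y=\Psi x$ and $Y=\Psi X\Psi^H$, and note that $\|x\|_2\le2\|y\|_2$. If $\|y\|_2^2\le4\delta$, then $\|Y\|\le5\delta$, and \eqref{eq:sub} gives $\|z\|_2^2\le C\delta$ for all such $z$. This proves the claim in that case.

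Otherwise rescale so that $\|y\|_2=1$ and $\delta<1/4$. Write $X=FF^H$, let $v_0$ be the unit vector in the direction $F^H\Psi^Hy$, and let $z_0=Fv_0$. The vector $\Psi z_0=Yy/(y^HYy)^{1/2}$ is within $C\delta$ of $y$, so $\|z_0-x\|_2\le C\delta$.

Let $h=Fv$ for a unit vector $v\perp v_0$. Then $\Psi h\perp y$ and $(\Psi h)(\Psi h)^H\preceq Y$, which imply $\|\Psi h\|_2^2\le\delta$. Applying \eqref{eq:sub} to $z=\sqrt{1-\delta}\,z_0+\sqrt\delta\,h$ gives $\|z-x\|_2\le C\delta$, and hence $\|h\|_2^2\le C\delta$. Taking the supremum over $v$ shows that $\|X-z_0z_0^H\|\le C\delta$.
\end{proof}

\begin{cor}[Uniform Recovery at the CS Rate]\label{cor:uniform}
Let $\Psi\in\C^{d\times n}$ be $k$-RE, $\Sigma=\Psi^H\Psi$ and $N\ge Cd$. With probability at least $1-Ce^{-cN}$, the following holds for all $k$-sparse $x$, all $\lambda\ge1$ and all noise of norm at most $\zeta$. Every solution $\tilde X$ of \eqref{eq:noisy} satisfies
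\[
\|\tilde X-xx^H\|\le C\zeta/\sqrt N .
\]
In particular, one can take $N=O(k\log(en/k))$.
\end{cor}
\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
Write $a_i=\Psi^Hq_i$ with $q_i$ standard Gaussian in $\C^d$. By \cite[Thm.~1.3]{CL}, with the stated probability,
\[
\|Y-yy^H\|\le\frac CN\sum_i|q_i^H(Y-yy^H)q_i|
\]
for all $y\in\C^d$ and all $Y\succeq0$. Thus Theorem~\ref{thm:transfer} applies to $\tilde X$ with $\delta=C\zeta/\sqrt N$.
\end{proof}

\begin{ex}[Fourier Measurements]
Theorem~\ref{thm:transfer} also covers the structured illuminations of \cite{CESV}. Fix a $k$-sparse $x\ne0$, multiply it by a mask of independent uniform phases, and let $z$ be the discrete Fourier transform of the result. Almost surely no entry of $z$ vanishes. Choose $Ck\log^4n$ random frequencies, and reach each from $0$ by adding its binary digits one at a time. Record $|z_j|^2$ at every visited frequency. At every step $j\to j+2^l$, also record $|z_j+z_{j+2^l}|^2$ and $|z_j+\mathrm{i}z_{j+2^l}|^2$.

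These are $O(k\log^5n)$ Fourier intensities taken through $O(\log n)$ masks. They fix $zz^H$ on the vertices and edges of a connected graph. By the equality case of the Cauchy--Schwarz inequality, the semidefinite completion on the visited frequencies is unique. Theorem~\ref{thm:transfer} with $\delta=0$ shows that CPRL with $\lambda\ge1$ returns $xx^H$ with high probability.
\end{ex}

\section{Computational Aspects}
Each $W(K_\epsilon(t))$ is the expected value of a convex program and can be estimated by sampling. The width $\tau$ can be approximated by the standard semidefinite relaxation for outer radii of point sets \cite{VVYZ}. We will need its dual. For a probability vector $p\in\R^n$, let $\sigma_1(p)\ge\sigma_2(p)\ge\cdots$ be the eigenvalues of $\Sigma^{1/2}\diag(p)\Sigma^{1/2}$, padded with zeros.

\begin{lem}[Computing the Width]\label{lem:sdp}
For every integer $d\ge0$,
\[
\tfrac12\tau(2d)\le\max_p\sum_{j>d}\sigma_j(p)\le\tau(d).
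\]
\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:sdp}]
By the minimax theorem and Ky Fan's principle, the middle term equals
\[
\min\Big\{\max_j\big(\Sigma^{1/2}(I-\Pi)\Sigma^{1/2}\big)_{jj}:\ 0\preceq\Pi\preceq I,\ \Tr\Pi\le d\Big\}.
\]
Orthogonal projections of rank at most $d$ are feasible, which gives the upper bound. For any feasible $\Pi$, the eigenvectors with eigenvalue above $1/2$ span a space $V$ of dimension at most $2d$. The matrix $I-\Pi$ dominates half the projection onto $V^\perp$, which gives the lower bound.
\end{proof}

\section{The Dual}
We return to the assumptions of Section~\ref{sec:model}. Put
\[
\ell(h)=x^H\Sigma h,\qquad Ph=h-\ell(h)x,\qquad y_i=a_i^Hx,\qquad g_i=P^Ha_i .
\]
Then $\|h\|_\Sigma^2=|\ell(h)|^2+\|Ph\|_\Sigma^2$ and $a_i^Hh=y_i\ell(h)+g_i^Hh$. Since $P^H\Sigma x=0$, the Gaussian vector $g_i$ is independent of $y_i$. For a nonempty set $K$ in the unit ball of $\|\cdot\|_\Sigma$, this decomposition and Jensen's inequality give
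\begin{equation}\label{eq:compare}
W(K)-1\le\E\sup_{h\in K}\re g_1^Hh\le W(K).
\end{equation}

Multiplying $a_i$ by a phase does not change \eqref{eq:cprl}. We may therefore take $y_i=\sqrt{b_i}>0$. The $b_i$ are independent exponential variables of mean one, and the $g_i$ keep their law and remain independent of $b$. The linearized measurements are
\begin{equation}\label{eq:L}
L_i(h)=\re(y_ia_i^Hh)=b_i\re\ell(h)+y_i\re g_i^Hh .
\end{equation}

\begin{lem}[Dual Certificate]\label{lem:cert}
Let $0<\epsilon<1$ and $Y=\sum_i\mu_ia_ia_i^H$ with $\mu\in\R^N$. Suppose that
\begin{enumerate}
\item[(i)] $(Yx)_S=s_S$ and $\|(Yx)_{S^c}\|_\infty\le1-\epsilon$;
\item[(ii)] $P^HYP\preceq E$ for a Hermitian $E$ with $E_{SS}=0$ and $\|E\|_\infty<\epsilon/\|x\|_1$;
\item[(iii)] $h^HP^HYPh<0$ for every $h\in\C^S$ that is not a multiple of $x$.
\end{enumerate}
Then $xx^H$ is the unique solution of \eqref{eq:cprl}.
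\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:cert}]
Let $v=Yx-x/(\lambda\|x\|_1)$, which equals $\sign(x)$ on $S$, and let
\[
Z=\frac{I+\lambda vv^H}{\lambda\|x\|_1}.
\]
Then $(Y-Z)x=0$, so $Y-Z=P^H(Y-Z)P\preceq P^HYP$. Let $X$ be feasible, and let $X'$ be its part outside $S\times S$. Since $|v_jv_l|\le1-\epsilon$ outside $S\times S$,
\[
\frac{f(xx^H)}{\lambda\|x\|_1}=x^HYx=\Tr(YX)
\le\frac{f(X)}{\lambda\|x\|_1}-\frac{\epsilon\|X'\|_1}{\|x\|_1}+\Tr(P^HYPX).
\]
If $f(X)\le f(xx^H)$, it follows that
\[
\frac{\epsilon\|X'\|_1}{\|x\|_1}\le\Tr(P^HYPX)\le\|E\|_\infty\|X'\|_1 .
\]
Hence $X'=0$ and $\Tr(P^HYPX)=0$. By (iii), $X$ is a multiple of $xx^H$, and feasibility makes the multiple one.
\end{proof}

Conditions (ii) and (iii) are preserved when any $\mu_i$ is decreased. We will verify them for a positive multiple of
\[
\phi_i=\sign(b_i-1),\qquad \E\phi_i=\frac2e-1<-\frac14,\qquad \kappa:=\E\phi_ib_i=\frac4e-1\in(0,1),
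\]
and obtain (i) by decreasing multipliers only. The size of those decreases will not matter.

\section{Analysis}
The first subsection establishes condition (i). The second establishes (ii) and (iii) and proves recovery. The third proves failure, and the fourth evaluates both results for power laws.

\subsection{Analysis Using Descent Widths}\label{sec:linear}
Fix $\epsilon$, drop it from the notation, and assume $M<\infty$. Put
\[
\beta=s^Hx=D(-x),\qquad t_*=\sup\{D(h):\|h\|_\Sigma\le1\}.
\]
Then $\beta\ge\|x\|_1$, and $\beta\le2\|x\|_1$ if $\lambda\ge1$. Adding a vector of the subspace $\{h\in\C^S:s^Hh=0\}$ does not change $D$. This subspace has dimension $k-1$, so its $\|\cdot\|_\Sigma$-unit ball has width at least $c\sqrt k$. Averaging that ball with $K(t)$ shows that
\begin{equation}\label{eq:half}
W(K(t/2))\ge\tfrac12\big(W(K(t))+c\sqrt k\big)\qquad\text{if }K(t)\ne\emptyset .
\end{equation}
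Consequently
\begin{equation}\label{eq:basic}
w\ge c\sqrt k,\qquad \beta\le t_*,\qquad c\sqrt k\,t_*\le M\le w\,t_* .
\end{equation}

\begin{lem}[Uniform Averages]\label{lem:avg}
Let $\kappa_0=1/(2\sqrt\pi)$ and $0<\eta<1$. Let $I$ be a set of $m$ indices depending only on $b$. Let $K$ be a fixed subset of the unit ball of $\|\cdot\|_\Sigma$ with $W(K)\le\eta\sqrt m/4$. With probability at least $1-2e^{-c\eta^2m}$,
\[
\Big|\frac1m\sum_{i\in I}(\re g_i^Hh)_+-\kappa_0\|Ph\|_\Sigma\Big|\le\eta\qquad\text{for all }h\in K .
\]
\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Condition on $b$. Each summand has mean $\kappa_0\|Ph\|_\Sigma$. By symmetrization, the contraction principle and \eqref{eq:compare}, the largest deviation of either sign has expectation at most $2W(K)/\sqrt m\le\eta/2$. It is an $m^{-1/2}$-Lipschitz function of standard Gaussian variables, so Gaussian concentration applies \cite{LT}.
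\end{proof}

\begin{lem}[One-Sided Multipliers]\label{lem:mult}
There is an absolute constant $C_1$ such that the following holds with
\[
T=C_1\big(\beta+M/\sqrt N\big).
\]
If $N\ge Cw^2$, then with probability at least $1-Ce^{-ck}$ there are multipliers $\mu_i\le T\phi_i/N$ that satisfy condition (i) of Lemma~\ref{lem:cert}.
\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:mult}]
We will show that
\begin{equation}\label{eq:goal}
D(h)\le-\frac TN\sum_i\phi_iL_i(h)\qquad\text{whenever }L_i(h)\le0\text{ for all }i .
\end{equation}
This suffices. The constraints are real linear and $D$ is finite and concave, so Lagrange duality gives $\nu\ge0$ such that $\mu=T\phi/N-\nu$ satisfies $D(h)+\sum_i\mu_iL_i(h)\le0$ for all $h$. As $\sum_i\mu_iL_i(h)=\re(Yx)^Hh$, this inequality is condition (i).

\emph{Step 1: bounds that use all measurements.}
Let $\eta$ be a small absolute constant, chosen last. The constants in the displayed inequalities below do not depend on it. If $N\ge16w^2/\eta^2$, the following hold with probability at least $1-Ce^{-c\eta^2N}$:
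\begin{itemize}
\item the averages of $b_i$ and $\phi_ib_i$ are within $\eta$ of $1$ and $\kappa$;
\item the conclusion of Lemma~\ref{lem:avg} holds for $K(0)$ and all $N$ indices;
\item $|N^{-1}\sum_i\psi_iy_i\re g_i^Hh|\le\eta$ on $K(0)$, for both $\psi_i=1$ and $\psi_i=\phi_i$.
\end{itemize}
For the last item, note that given $b$ the vector $\sum_i\psi_iy_ig_i$ has the law of $(\sum_ib_i)^{1/2}g_1$, and use \eqref{eq:compare} and Gaussian concentration. By homogeneity, the last two items hold on the cone $\{D\ge0\}$ with error $\eta\|h\|_\Sigma$.

Take $h$ with $L(h)\le0$. Adding a real multiple of $\mathrm{i}x$ changes neither $L$ nor $D$, so we may assume that $u=-\ell(h)$ is real. The constraints then read
\begin{equation}\label{eq:phasemax}
\re g_i^Hh\le uy_i,\qquad i=1,\dots,N .
\end{equation}
Fix $h_*\in K(t_*/2)$, and put
\[
\omega=\frac{(-D(h))_+}{D(h_*)},\qquad R=\|h\|_\Sigma+2\omega .
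\]
Both $h_*$ and $h+\omega h_*$ lie in the cone $\{D\ge0\}$. Applying the three items to these two vectors gives
\begin{gather}
\Big|\frac1N\sum_iL_i(h)+u\Big|\le2\eta R,\qquad
\Big|\frac1N\sum_i\phi_iL_i(h)+\kappa u\Big|\le2\eta R,\label{eq:lin}\\
\kappa_0\|Ph\|_\Sigma\le\frac1N\sum_i(\re g_i^Hh)_++2\kappa_0\omega+\eta R\le2|u|+2\kappa_0\omega+\eta R .\label{eq:pos}
\end{gather}
The last step uses \eqref{eq:phasemax}. Since $L(h)\le0$, the first bound in \eqref{eq:lin} gives $u\ge-2\eta R$. Together with \eqref{eq:pos} and $R\le|u|+\|Ph\|_\Sigma+2\omega$, this yields $R\le C(u_++\omega)$ for small $\eta$. Therefore
\begin{equation}\label{eq:weak}
-\frac1N\sum_i\phi_iL_i(h)\ge\kappa u_+-4\eta R\ge\frac\kappa2u_+-C\eta\omega .
\end{equation}

\emph{Step 2: directions with $D(h)\ge0$.}
Here $\omega=0$ and $\|h\|_\Sigma\le Cu_+$, so $u\ge0$. Since $D(h)=\beta u+D(Ph)$, the bound \eqref{eq:weak} implies \eqref{eq:goal} for a suitable $C_1$ once we prove
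\begin{equation}\label{eq:strong}
D(Ph)\le CMu/\sqrt N .
\end{equation}
This is where the smallest intensities are used.

Let $t_m=C_2M/\sqrt m$. By \eqref{eq:basic}, we can choose $C_2\ge8/\kappa_0$ so large that $t_k>t_*$. For each $m=2^jk\le N/8$, let $I_m$ index the $m$ smallest $b_i$. A Chernoff bound gives $y_i\le2\sqrt{m/N}$ on $I_m$ with probability at least $1-e^{-cm}$. Also $W(K(t_m))\le M/t_m=\sqrt m/C_2$, so Lemma~\ref{lem:avg} applies to $K(t_m)$ and $I_m$ with accuracy $\kappa_0/2$. These events hold for all such $m$ with probability at least $1-Ce^{-ck}$.

Let $\rho=\|Ph\|_\Sigma\le Cu$. If $\rho=0$, then $D(Ph)\le0$ because $t_*$ is finite. Otherwise put $t=D(Ph)/\rho$. If $t\le4C_2M/\sqrt N$, then \eqref{eq:strong} is immediate. If not, choose $m=2^jk$ with $t_m\le t<\sqrt2\,t_m$, and note that $m\le N/8$. The vector $Ph/\rho$ lies in $K(t_m)$, so some $i\in I_m$ has $\re g_i^Hh\ge\kappa_0\rho/2$. By \eqref{eq:phasemax}, $\rho\le Cu\sqrt{m/N}$. Hence $D(Ph)\le\sqrt2\,t_m\rho\le CMu/\sqrt N$, which is \eqref{eq:strong}. This fixes $C_1$ independently of $\eta$.

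\emph{Step 3: directions with $D(h)<0$.}
Here $D(h)\le-\omega t_*/2$. By \eqref{eq:weak}, the right side of \eqref{eq:goal} is at least $-C\eta T\omega$. By \eqref{eq:basic} and $w\le\sqrt N$, we have $T\le2C_1t_*$. Thus \eqref{eq:goal} holds if $\eta$ is small enough. Finally $N\ge Cw^2\ge ck$, which gives the stated probability.
\end{proof}

\subsection{Analysis Using the Kolmogorov Width}

\begin{lem}[Bound on the Quadratic Part]\label{lem:quad}
Let $N\ge C(k+\log n)$ and $\Gamma=N^{-1}\sum_i\phi_ig_ig_i^H$. With probability at least $1-Ce^{-cN}-1/n$, there is a Hermitian $E_0$ with
\[
\Gamma\preceq E_0,\qquad (E_0)_{SS}=0,\qquad \|E_0\|_\infty\le C\tau(cN)\sqrt{\frac{\log n}{N}},
\]
and $h^H\Gamma h\le-\frac18\|Ph\|_\Sigma^2$ for all $h\in\C^S$.
\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:quad}]
Let $F=\Sigma^{1/2}P$. The columns of $F$ are the orthogonal projections of the columns of $\Sigma^{1/2}$ onto $(\Sigma^{1/2}x)^\perp$. Hence there is a subspace $V$ of dimension $d\le cN+k\le2cN$ that contains $Fe_j$ for $j\in S$ and is within distance $\sqrt{\tau(cN)}$ of every column of $F$.

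The matrix $G$ with rows $g_i^H$ is a standard Gaussian matrix multiplied on the right by $F$. Splitting along $V$ and $V^\perp$, we write
\[
G=QF_1+G_2 .
\]
Here $Q$ is an $N\times d$ standard Gaussian matrix, and $F_1h$ lists the coordinates of the projection of $Fh$ onto $V$. The matrix $G_2$ is independent of $(Q,b)$. Its rows are independent Gaussian vectors whose entries have variance at most $\tau(cN)$ and vanish on $S$.

Let $\Phi=\diag(\phi)$. For small $c$, Bernstein's inequality and a net of the unit sphere of $\C^d$ show that, with probability at least $1-Ce^{-c'N}$ for an absolute $c'>0$,
\[
\Tr\Phi\le-N/4,\qquad Q^H\Phi Q\preceq-(N/8)I,\qquad\|Q\|^2\le2N .
\]
For $h\in\C^S$ we have $Gh=QF_1h$ and $\|F_1h\|_2=\|Ph\|_\Sigma$. This proves the last assertion.

For any $z\in\C^N$, completing the square gives
\[
\max_{\xi\in\C^d}\,(Q\xi+z)^H\Phi(Q\xi+z)=z^H\tilde\Phi z,\qquad
\tilde\Phi=\Phi+\Phi Q(-Q^H\Phi Q)^{-1}Q^H\Phi .
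\]
Thus $N\Gamma=G^H\Phi G\preceq G_2^H\tilde\Phi G_2$. The matrix $\tilde\Phi-\Phi$ has norm at most $16$ and rank at most $d$. So $\|\tilde\Phi\|\le17$, and $\Tr\tilde\Phi\le-N/4+16d\le0$ for small $c$.

Condition on $(Q,b)$. The mean of $G_2^H\tilde\Phi G_2$ is $\Tr\tilde\Phi$ times a covariance matrix, and is therefore negative semidefinite. Hence
\[
\Gamma\preceq E_0:=\frac1N\Big(G_2^H\tilde\Phi G_2-\E\big[G_2^H\tilde\Phi G_2\mid Q,b\big]\Big).
\]
The rows and columns of $E_0$ indexed by $S$ vanish. The law of $G_2$ is invariant under unitary maps on the left, so we may diagonalize $\tilde\Phi$. Each entry of $E_0$ is then an average of $N$ independent centered variables of subexponential norm at most $C\tau(cN)$. Bernstein's inequality and a union bound over the entries finish the proof.
\end{proof}

\begin{thm}[Guaranteed Recovery]\label{thm:rec}
Let $\Sigma$ and $x$ be as in Section~\ref{sec:model}. Let $\lambda\ge1$, $0<\epsilon<1$ and $M_\epsilon<\infty$. If
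\begin{equation}\label{eq:suff}
N\ge C\Big(w_\epsilon^2+\log n+\frac{\log n}{\epsilon^2}\,\tau(cN)^2\|x\|_1^4+\frac{\sqrt{\log n}}{\epsilon}\,\tau(cN)\|x\|_1M_\epsilon\Big),
\end{equation}
then with probability at least $1-Ce^{-ck}-1/n$, the matrix $xx^H$ is the unique solution of CPRL.
\end{thm}
\begin{proof}[Proof of Theorem~\ref{thm:rec}]
By \eqref{eq:basic}, the hypotheses of Lemmas~\ref{lem:mult} and~\ref{lem:quad} hold. Take $\mu$ from Lemma~\ref{lem:mult}. Then condition (i) holds, and
\[
P^HYP=\sum_i\mu_ig_ig_i^H\preceq T\Gamma\preceq TE_0 .
\]
Condition (iii) follows from Lemma~\ref{lem:quad} and $\Sigma_{SS}\succ0$. For condition (ii),
\[
\|x\|_1\,\|TE_0\|_\infty\le C\Big(\|x\|_1^2+\frac{\|x\|_1M_\epsilon}{\sqrt N}\Big)\tau(cN)\sqrt{\frac{\log n}N},
\]
which is less than $\epsilon$ by \eqref{eq:suff}. Lemma~\ref{lem:cert} applies.
\end{proof}

\subsection{Analysis of Failure}
When the width $\tau$ is large, any nonnegative residual can be explained by a semidefinite matrix of small $\ell_1$-norm. The first lemma is deterministic and holds for every $A$ and every $\lambda>0$.

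\begin{lem}[Descent Criterion]\label{lem:descent}
Let $p$ be a probability vector, and suppose that the smallest eigenvalue $\theta$ of $A\diag(p)A^H$ is positive. If some $h$ has $L_i(h)<0$ for all $i$ and
\begin{equation}\label{eq:crit}
\lambda\|x\|_1D_0(h)>\big(\lambda+\min\{1,\sqrt N\|p\|_\infty\}\big)\frac{\|L(h)\|_2}{\theta},
\end{equation}
then $xx^H$ is not a solution of \eqref{eq:cprl}.
\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Let $J$ be the pseudoinverse of $A\diag(p)^{1/2}$, so that $\|J\|^2=1/\theta$. For $q\ge0$, put
\[
H(q)=\diag(p)^{1/2}J\diag(q)J^H\diag(p)^{1/2}\succeq0 .
\]
Then $AH(q)A^H=\diag(q)$. Since $\sum_{j,l}p_jp_l=1$, the Cauchy--Schwarz inequality bounds $\|H(q)\|_1$ by the Frobenius norm of $J\diag(q)J^H$. Thus
\[
\|H(q)\|_1\le\frac{\|q\|_2}\theta,\qquad \Tr H(q)\le\min\{1,\sqrt N\|p\|_\infty\}\frac{\|q\|_2}\theta .
\]
Let $z=x+th$. For small $t>0$, the residual $q=b-|Az|^2=-2tL(h)-t^2|Ah|^2$ is nonnegative, so $zz^H+H(q)$ is feasible. By \eqref{eq:deriv} and \eqref{eq:crit}, its objective is smaller than $f(xx^H)$ for small $t$.
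\end{proof}

\begin{lem}[Smallest Eigenvalue]\label{lem:theta}
Fix $p$, and let $d=C_4N$ for a large absolute integer $C_4$. With probability at least $1-2e^{-cN}$, we have $\theta\ge\frac18\sum_{j>d}\sigma_j(p)$.
\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:theta}]
The matrix $A\diag(p)A^H$ has the eigenvalues of $\sum_j\sigma_j(p)\xi_j\xi_j^H$, with $\xi_j$ independent standard Gaussian vectors in $\C^N$. Divide the indices into consecutive blocks of length $d$. Call a block good if its sum of the $\xi_j\xi_j^H$ dominates $(d/4)I$. Each block is good with probability at least $1-e^{-cN}$. Give block $l$ the weight $\sigma_{ld}(p)$. By Markov's inequality, good blocks carry at least half of the weight with probability at least $1-2e^{-cN}$. In that case $\theta\ge\frac d8\sum_{l\ge1}\sigma_{ld}(p)\ge\frac18\sum_{j>d}\sigma_j(p)$.
\end{proof}

We use Gordon's comparison theorem \cite{Gordon} in the form given in \cite{TOH}. Let $\mathcal G$ be a real standard Gaussian matrix, and let $\xi,\xi'$ be independent real standard Gaussian vectors. For $u,v$ ranging over compact sets, $\psi$ continuous and $t\in\R$,
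\begin{multline}\label{eq:gordon}
\Pr\Big\{\min_u\max_v\ u^T\mathcal Gv+\psi(u)<t\Big\}\\
\le2\Pr\Big\{\min_u\max_v\ \|u\|_2\,\xi^Tv+\|v\|_2\,\xi'^Tu+\psi(u)\le t\Big\}.
\end{multline}

\begin{lem}[Feasible Directions]\label{lem:dir}
There are absolute constants $C_3,c_3>0$ with $2c_3C_3\le1$ and the following property. Let $K$ be a fixed convex subset of the unit ball of $\|\cdot\|_\Sigma$, with width $W=W(K)>0$. With probability at least $1-C/W^2$:
\begin{enumerate}
\item[(a)] if $W\ge C_3\sqrt N$, some $h\in K$ has $Ah=0$;
\item[(b)] if $W\le2C_3\sqrt N$, some $h\in K$ has $\delta|\re g_i^Hh|\le y_i$ for all $i$, where $\delta=c_3W/\sqrt N$.
\end{enumerate}
\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:dir}]
We may assume that $W$ exceeds a large constant. In both parts we use the fact that a convex set contains the origin if its support function is positive on the unit sphere.

(a) The kernel of $A$ is unaffected by the phase normalization, so take $A$ Gaussian. The function $\chi(u)=\sup_{h\in K}\re u^HAh$ is sublinear. For a unit vector $u\in\C^N$, it lies within $W/10$ of its mean $W$ with probability at least $1-2e^{-cW^2}$. For large $C_3$, the same bound with a smaller $c$ holds simultaneously on a $1/10$-net of size $21^{2N}$. Sublinearity then gives $\chi\le\frac54W$ on the sphere, and hence $\chi\ge\frac9{10}W-\frac18W>0$ there. So $0\in AK$.

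(b) It is enough to show that
\[
\min_{u\in\R^N,\ \|u\|_2=1}\Big(\sup_{h\in K}\delta\sum_iu_i\re g_i^Hh+\sum_iy_i|u_i|\Big)>0 .
\]
Apply \eqref{eq:gordon} conditionally on $y$, with $v$ ranging over the closure of $\delta\Sigma^{1/2}PK/\sqrt2$, viewed as a real set. Since $\|v\|_2\le\delta$, the auxiliary value is at least
\[
\delta\sup_{h\in K}\re g^Hh-\big\|(\delta|\xi'|-y)_+\big\|_2 ,
\]
where $g$ has the law of $g_1$. By \eqref{eq:compare} and concentration, the first term is at least $\delta W/2$ with probability $1-e^{-cW^2}$.

Since $\Pr\{y_i\le t\}\le t^2$, the variable $(\delta|\xi_i'|-y_i)_+$ has second moment at most $3\delta^4$ and fourth moment at most $15\delta^6$. By Chebyshev's inequality, the second term is at most $2\delta^2\sqrt N=2c_3\delta W$, except with probability $15/(\delta^2N)\le C/W^2$. Taking $c_3\le1/8$ and $t=\delta W/8$ in \eqref{eq:gordon} finishes the proof.
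\end{proof}

\begin{thm}[Guaranteed Failure]\label{thm:fail}
Let $\Sigma$ and $x$ be as in Section~\ref{sec:model}. Let $\lambda\ge1$ and $M_0<\infty$. If
\begin{equation}\label{eq:nec}
N\le c\Big(w_0^2+\tau(CN)^2\|x\|_1^4+\tau(CN)\|x\|_1M_0\Big),
\end{equation}
then with probability at least $1-C/k$, the matrix $xx^H$ is not a solution of CPRL.
\end{thm}
\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Suppose first that $w_0\ge2C_3\sqrt N$. The set $K_0(\beta/2)$ contains $(K_0(0)-x)/2$, so its width is at least $w_0/2\ge c\sqrt k$. Lemma~\ref{lem:dir}(a) gives $h$ with $Ah=0$ and $D_0(h)>0$. By \eqref{eq:deriv}, $xx^H$ is not optimal.

Now let $w_0<2C_3\sqrt N$. Then $N\ge ck$ by \eqref{eq:basic}. By choosing the constant in \eqref{eq:nec} small, we ensure that its second or third term exceeds any prescribed constant multiple of $N$. Choose $p$ optimal in Lemma~\ref{lem:sdp} for $d=C_4N$. By Lemma~\ref{lem:theta} and Chebyshev's inequality, with probability at least $1-C/k$,
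\[
\theta\ge\tau(2C_4N)/16,\qquad\|b\|_2\le2\sqrt N .
\]
For $\lambda\ge1$, the criterion \eqref{eq:crit} follows from
\begin{equation}\label{eq:crit2}
\theta\,\|x\|_1D_0(h)>2\|L(h)\|_2 .
\end{equation}

If the second term of \eqref{eq:nec} is large, take $h=-x$. Then $L(h)=-b$ and $D_0(h)\ge\|x\|_1$, so \eqref{eq:crit2} holds.

If the third term is large, use \eqref{eq:half} to choose $t>0$ for which $W=W(K_0(t))$ satisfies $W\ge c\sqrt k$ and $tW\ge M_0/8$. Note that $W\le w_0$. Take $h'\in K_0(t)$ and $\delta\le1$ from Lemma~\ref{lem:dir}(b), and put $h=\delta h'-3x$. Since $|\ell(h')|\le1$, formula \eqref{eq:L} gives
\[
-5b_i\le L_i(h)\le-b_i .
\]
Thus $\|L(h)\|_2\le10\sqrt N$, while $D_0(h)\ge\delta t\ge c_3M_0/(8\sqrt N)$. Again \eqref{eq:crit2} holds, and Lemma~\ref{lem:descent} applies.
\end{proof}

\subsection{Analysis of Power-Law Ensembles}
Fix $\alpha\ge0$, let $U$ be a Haar-distributed unitary matrix, and set
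\[
\Sigma=n\,U^H\diag(\sigma)\,U,\qquad\sigma_j=\frac{j^{-\alpha}}{\sum_{l\le n}l^{-\alpha}} .
\]
This ensemble has full rank and does not depend on $k$.

\begin{cor}[The Sampling Exponent]\label{cor:power}
Fix $0<\nu<1/2$ and $\eta>0$, and let $k=\lfloor n^\nu\rfloor$. Let $x$ be a fixed vector with $k$ nonzero entries of equal modulus, and let $\gamma(\alpha)$ be as in \eqref{eq:gamma}. Each of the following holds with probability tending to one as $n\to\infty$.
\begin{enumerate}
\item[(a)] If $N\ge k^{\gamma(\alpha)+\eta}$ and $\lambda\ge1$, then $xx^H$ is the unique solution of CPRL. For $\alpha>2$, it is enough that $N\ge C_\alpha k\log n$.
\item[(b)] If $N\le k^{\gamma(\alpha)-\eta}$, then there is no $\lambda>0$ for which $xx^H$ is a solution of CPRL.
\end{enumerate}
\end{cor}
\begin{proof}[Proof of Corollary~\ref{cor:power}]
Constants may depend on $\alpha$ and $\nu$, and statements about $U$ hold with probability tending to one. We first take $\alpha>1$ and $\lambda\ge1$.

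\emph{The width $\tau$.}
Lemma~\ref{lem:sdp} with uniform $p$ gives $\tau(d)\ge\sum_{j>d}\sigma_j\ge cd^{1-\alpha}$ for $1\le d\le n/2$. Concentration on the sphere gives $n\sum_{j\le m}|U_{jl}|^2\le2m$ for all $l$ and all $m\ge C\log n$. Take $V$ to be the span of the first $d$ eigenvectors, and sum over dyadic blocks. This gives $\tau(d)\le Cd^{1-\alpha}$ for $d\ge C\log n$.

\emph{The normalization.}
The ratio $\|x\|_\Sigma^2/\|x\|_2^2$ has mean one and is at least $n\sigma_1|(Ux)_1|^2/\|x\|_2^2$. It therefore lies between $1/\log n$ and $\log n$. After scaling to $\|x\|_\Sigma=1$, we have $\|x\|_1^2=k^{1+o(1)}$.

\emph{Upper bounds on the descent widths.}
Let $h\in K_{1/2}(0)$. Since $\|s\|_\infty\le2$, we have $\|h\|_1\le5\sqrt k\|h\|_2$. For $d=\lceil Ck\log n\rceil$, the first $d$ rows of $\sqrt{n/d}\,U$ are $k$-RE. Hence $1\ge\|h\|_\Sigma^2\ge d\sigma_d\|h\|_2^2/4$, and $\|h\|_1\le C\sqrt{kd^{\alpha-1}}$. Splitting $a$ along a subspace that attains $\tau(d)$ gives
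\begin{gather*}
w_{1/2}\le\sqrt d+C\sqrt{\tau(d)\log n}\,\sqrt{kd^{\alpha-1}}\le C\sqrt{k\log n},\\
M_{1/2}\le Cw_{1/2}\sqrt{kd^{\alpha-1}}\le k^{(\alpha+1)/2+o(1)} .
\end{gather*}

\emph{A lower bound on $M_0$.}
The matrix $\Sigma_{SS}$ is the sum of two semidefinite matrices, one of rank at most $k/4$ and one of trace at most $k\tau(k/4)$. So at least half of its eigenvalues are at most $4\tau(k/4)$. Its law is unitarily invariant, and $s$ is a fixed multiple of $\sign(x)$. The projection of $s$ onto the lower half of the eigenvectors thus has squared norm at least $k/4$. It follows that
\[
t_S:=\sup\{D_0(h):h\in\C^S,\ \|h\|_\Sigma\le1\}=(s_S^H\Sigma_{SS}^{-1}s_S)^{1/2}\ge ck^{\alpha/2}.
\]
By \eqref{eq:basic}, $M_0\ge ck^{(\alpha+1)/2}$.

\emph{The exponent.}
Up to factors $k^{o(1)}$, the three terms in both \eqref{eq:suff} and \eqref{eq:nec} are
\[
k,\qquad N^{2-2\alpha}k^2,\qquad N^{1-\alpha}k^{(\alpha+2)/2}.
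\]
They equal $N$ at the exponents $1$, $2/(2\alpha-1)$ and $(\alpha+2)/(2\alpha)$, whose maximum is $\gamma(\alpha)$. If $\alpha>2$ and $N\ge k$, the last two terms are polynomially smaller than $k$, so $N\ge C_\alpha k\log n$ suffices.

For $\alpha\le1$, we have $\Sigma\succeq(c/\log n)I$, $\max_j\Sigma_{jj}\le C\log n$, and again $\|x\|_1^2=k^{1+o(1)}$. Hence $w_{1/2}^2$ and $M_{1/2}$ are at most $k^{1+o(1)}$. Also $\tau(CN)\ge\sum_{j>CN}\sigma_j\ge c$ for $N\le k^2$. Both theorems then give the exponent $2$. This proves (a), and it proves (b) for each $\lambda\ge1$.

\emph{All values of $\lambda$.}
Run the proof of Theorem~\ref{thm:fail} with $\lambda=1$, with uniform $p$, and with the set $K_0(t_S/2)\cap\C^S$ in Lemma~\ref{lem:dir}. This set has width at least $c\sqrt k$, and these choices give all the lower bounds used above. We obtain $h\in\C^S$ with $\re x^Hh<0$ for which either $Ah=0$, or $L(h)<0$ and \eqref{eq:crit2} holds.

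For $h\in\C^S$ and any $\lambda>0$, we have $\lambda\|x\|_1D_0(h)=-(\lambda k+1)\re x^Hh$. If $Ah=0$, then \eqref{eq:deriv} gives failure for every $\lambda$. Otherwise \eqref{eq:crit2} implies $-k\re x^Hh>\|L(h)\|_2/\theta$. Multiply by $\lambda+1/k$ and use $\sqrt N\|p\|_\infty=\sqrt N/n\le1/k$. This gives \eqref{eq:crit} for every $\lambda>0$.
\end{proof}

\section{Conclusion and Discussion}
For Gaussian measurements, the price that CPRL pays for the missing phases is set by a Kolmogorov width of the ensemble. A large width lets the program explain the data cheaply with a matrix of high rank, and this is the source of the quadratic rate for white measurements. With enough correlation that explanation becomes too expensive, and the original program works at the rate of CS.

The general theorems concern a fixed signal, exact data and $\lambda\ge1$. They differ by logarithms, by constants in the argument of $\tau$, and by the margin $\epsilon$. The margin has no effect on the exponents in Corollary~\ref{cor:power}. It can matter when a coordinate outside the support is almost perfectly correlated with one inside, as in super-resolution. A sharp result in that regime remains open, as does a noise bound when $\tau>0$. Our lower bounds apply to CPRL only, and other efficient methods may have smaller exponents when $\alpha<2$.

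\begin{thebibliography}{99}\small
\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~B.~McCoy and J.~A.~Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference}, 3, 2014.
\bibitem{BR} S.~Bahmani and J.~Romberg. Efficient compressive phase retrieval with constrained sensing vectors. arXiv:1507.08254, 2015.
\bibitem{BM} A.~S.~Bandeira and D.~G.~Mixon. Near-optimal phase retrieval of sparse vectors. arXiv:1308.0143, 2013.
\bibitem{BLLT} P.~L.~Bartlett, P.~M.~Long, G.~Lugosi and A.~Tsigler. Benign overfitting in linear regression. \emph{Proc. Natl. Acad. Sci.}, 117, 2020.
\bibitem{CESV} E.~J.~Cand\`es, Y.~C.~Eldar, T.~Strohmer and V.~Voroninski. Phase retrieval via matrix completion. \emph{SIAM J. Imaging Sci.}, 6, 2013.
\bibitem{CL} E.~J.~Cand\`es and X.~Li. Solving quadratic equations via PhaseLift when there are about as many equations as unknowns. \emph{Found. Comput. Math.}, 14, 2014.
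\bibitem{CRPW} V.~Chandrasekaran, B.~Recht, P.~A.~Parrilo and A.~S.~Willsky. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem{CCG} Y.~Chen, Y.~Chi and A.~J.~Goldsmith. Exact and stable covariance estimation from quadratic sampling via convex programming. \emph{IEEE Trans. Inf. Theory}, 61, 2015.
\bibitem{CTXH} M.~Cho, C.~Thrampoulidis, W.~Xu and B.~Hassibi. Phaseless super-resolution in the continuous domain. arXiv:1609.08522, 2016.
\bibitem{FR} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{GS} T.~Goldstein and C.~Studer. PhaseMax: convex phase retrieval via basis pursuit. \emph{IEEE Trans. Inf. Theory}, 64, 2018.
\bibitem{Gordon} Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 50, 1985.
\bibitem{IVW} M.~Iwen, A.~Viswanathan and Y.~Wang. Robust sparse phase retrieval made easy. arXiv:1410.5295, 2014.
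\bibitem{JSFEH} K.~Jaganathan, J.~Saunderson, M.~Fazel, Y.~C.~Eldar and B.~Hassibi. Phaseless super-resolution using masks. \emph{Proc. ICASSP}, 2016.
\bibitem{KSJ} M.~Kliesch, S.~J.~Szarek and P.~Jung. Simultaneous structures in convex signal recovery: revisiting the convex combination of norms. arXiv:1904.07893, 2019.
\bibitem{KZSS} F.~Koehler, L.~Zhou, D.~J.~Sutherland and N.~Srebro. Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. \emph{Proc. NeurIPS}, 2021.
\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LV} X.~Li and V.~Voroninski. Sparse signal recovery from quadratic measurements via convex programming. \emph{SIAM J. Math. Anal.}, 45, 2013. arXiv:1209.4785.
\bibitem{MRD} A.~D.~McRae, J.~Romberg and M.~A.~Davenport. Optimal convex lifted sparse phase retrieval and PCA with an atomic matrix norm regularizer. arXiv:2111.04652, 2021.
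\bibitem{OYDS} H.~Ohlsson, A.~Y.~Yang, R.~Dong and S.~S.~Sastry. Compressive phase retrieval from squared output measurements via semidefinite programming. arXiv:1111.6323, 2011.
\bibitem{OJFEH} S.~Oymak, A.~Jalali, M.~Fazel, Y.~C.~Eldar and B.~Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. \emph{IEEE Trans. Inf. Theory}, 61, 2015. arXiv:1212.3753.
\bibitem{SESS} Y.~Shechtman, Y.~C.~Eldar, A.~Szameit and M.~Segev. Sparsity based sub-wavelength imaging with partially incoherent light via quadratic compressed sensing. \emph{Opt. Express}, 19, 2011.
\bibitem{TOH} C.~Thrampoulidis, S.~Oymak and B.~Hassibi. Regularized linear regression: a precise analysis of the estimation error. \emph{Proc. COLT}, 2015.
\bibitem{VVYZ} K.~Varadarajan, S.~Venkatesh, Y.~Ye and J.~Zhang. Approximating the radii of point sets. \emph{SIAM J. Comput.}, 36, 2007.
\bibitem{YPB} \c{C}.~Yapar, V.~Pohl and H.~Boche. Fast compressive phase retrieval from Fourier measurements. arXiv:1410.7351, 2014.
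\end{thebibliography}
\end{document}
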